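# Back-Pressure Scheduling with Local Head-of-Line Delays Has Worst-Case Efficiency 1/(2H−1)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling by head-of-line (HOL) delays is throughput-optimal for single-hop traffic. The obvious multihop extension applies back-pressure to the time that each HOL packet has spent in its current queue. Ji, Joo and Shroff set this metric aside, because the single-hop analysis breaks down at relay nodes, and designed a new metric from source time stamps. We ask how much throughput the discarded metric actually loses, and determine the worst case exactly. We consider fixed routes of at most $H$ hops, unit link capacities, arbitrary pairwise interference, and arrivals that are i.i.d. over time. The scheme supports every rate vector strictly inside a fraction $1/(2H-1)$ of the optimal throughput region, and no larger fraction can be guaranteed. Specifically, for every $H\ge2$ and $\epsilon>0$, we construct a large network with independent Poisson arrivals and load below $1/(2H-1)+\epsilon$. Started empty, its backlog grows linearly with positive probability under any tie-breaking rule.

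## I. Introduction

A scheduler in a multihop wireless network must choose, in every time slot, a set of links that do not interfere. The Queue-length-based Back-Pressure (Q-BP) algorithm of Tassiulas and Ephremides [2] makes this choice from differences of adjacent queue lengths, and it is throughput-optimal. However, it can neglect a short queue for a long time. This *last packet problem* has motivated starvation-free variants [3], as well as schedulers that use Head-of-Line (HOL) delays as weights.

For single-hop traffic, replacing each queue length by the HOL delay of that queue costs no throughput. This was shown for input-queued switches in [4], for wireless channels in [5], and for an isolated road intersection in [6]. The proof in [5] rests on a linear relation: in the fluid limits, the queue length equals the HOL delay multiplied by the arrival rate.

Ji, Joo and Shroff [1] observed that this relation need not hold at a relay node, whose arrivals are produced by the scheduler itself. They therefore replaced the local HOL delay by a difference of network sojourn times, and showed that the resulting Delay-based Back-Pressure (D-BP) algorithm is throughput-optimal for fixed routes. Their metric requires each packet to carry a time stamp from its source. The local HOL delay, by contrast, can be measured by the node that holds the packet.

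*The discussion in [1] shows that one proof fails for local delays, but does not decide whether the algorithm fails.* We are not aware of either a throughput guarantee or a counterexample for it with multihop traffic. In this paper, we study this algorithm, which we call Local-delay-based Back-Pressure (L-BP).

The closest negative results concern a different policy, namely queue-length MaxWeight *without* back-pressure. Andrews and Zhang [7] showed that a fluid variant of it can be unstable in multihop networks, and Bramson, D'Auria and Walton [8] proved transience of the stochastic system at a subcritical load. Like the latter work, we obtain instability from cycles of geometrically growing length, an idea that goes back to [9], [10]. We also obtain a matching guarantee, which we express as an efficiency ratio, as is customary for greedy scheduling [11].

Our contributions, for the model of Section II, are the following.

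- We show that the linear relation survives at relay nodes as a time-averaged inequality, with a loss of a factor of two. It follows that L-BP is stable whenever the rate vector remains strictly feasible after the rate of each $h$-hop flow is multiplied by $2h-1$.
- We show that the resulting fraction $1/(2H-1)$ is best possible for every $H$, even for independent Poisson arrivals and an initially empty network. Hence the new metric of [1] does more than repair a proof. Local delays can lose two thirds of the capacity with two-hop routes, and an arbitrarily large fraction with longer routes.

Section II describes the model, and Section III states the main result. We prove the guarantee in Section IV and its tightness in Section V. Section VI concludes.

## II. System Model

We follow the network model of [1]. Time is slotted, and "time $t$" means the beginning of slot $t$. Each flow $s$ in a finite set $\mathcal S$ has a fixed route of $H(s)$ hops. Its $k$-th hop is the link-flow-pair $(s,k)$, which we simply call a *hop*. Let $\mathcal P$ be the set of all hops.

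Interference is an arbitrary symmetric relation on $\mathcal P$. A set of hops is a *feasible schedule* if no two of its members interfere. A scheduled hop transmits one packet. Let $Co(\mathcal M_{\mathcal P})$ be the convex hull of the indicator vectors of the feasible schedules. The optimal throughput region is

$$\Lambda^*=\{\vec\lambda \mid \exists\,\vec\phi\in Co(\mathcal M_{\mathcal P})\text{ such that }\lambda_s\le\phi_{s,k}\text{ for all }(s,k)\in\mathcal P\}.$$

A vector is *strictly inside* $\Lambda^*$ if all these inequalities can be made strict. We say that the *load* is at most $\rho$ if $\vec\lambda\in\rho\Lambda^*$.

Let $A_s(t)$ be the number of arrivals of flow $s$ in slot $t$. The vectors $(A_s(t))_{s\in\mathcal S}$ are i.i.d. over time, have finite means $\lambda_s>0$, and equal zero with positive probability. Different flows may be correlated.

Each hop has a FIFO queue $Q_{s,k}$, whose length at time $t$ is $Q_{s,k}(t)$. A packet that enters a queue in slot $a$ receives the *stamp* $a$ at that queue. It is present there from time $a+1$ up to and including the slot in which it is transmitted. The *local HOL delay* $D_{s,k}(t)$ is $t$ minus the stamp of the HOL packet, or $0$ if the queue is empty. We set $D_{s,H(s)+1}(t)=0$.

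The state $\mathcal X(t)$ lists, for each queue, the times that its packets have spent in it. Its norm is

$$\|\mathcal X(t)\|=\sum_{(s,k)\in\mathcal P}\big(Q_{s,k}(t)+D_{s,k}(t)\big).$$

Only finitely many states have norm below any given bound. Appendix A collects the notation.

## III. Local-Delay-based Back-Pressure Algorithm

### A. Algorithm Description

The weight of hop $(s,k)$ is

$$\omega_{s,k}(t)=D_{s,k}(t)-D_{s,k+1}(t),$$

and $\omega^+$ denotes the positive part of $\omega$.

**Local-delay-based Back-Pressure (L-BP) algorithm:** In each slot, use a feasible schedule of maximum total weight that contains only hops of positive weight.

Let $M(t)$ be the weight of this schedule. Ties are broken by any fixed, possibly randomized, function of the state, so that $\mathcal X$ is a Markov chain. Since the weights telescope,

$$D_{s,k}(t)\le\sum_{i=1}^{H(s)}\omega^+_{s,i}(t)\le H(s)M(t).\tag{1}$$

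In particular, some packet moves in every slot in which the network is nonempty, so the empty state is reachable from every state. We restrict the chain to the states reachable from the empty state, and call the network *stable* if this chain is positive recurrent.

### B. Worst-Case Efficiency

Let $\gamma_H$ be the supremum of all $\gamma$ with the following property: in every network whose routes have at most $H$ hops, L-BP is stable for every arrival process such that $\vec\lambda/\gamma$ is strictly inside $\Lambda^*$.

**Theorem 1.** *For every $H\ge1$, we have $\gamma_H=1/(2H-1)$.*

The lower bound is Proposition 2. The upper bound is trivial for $H=1$, and is Proposition 7 for $H\ge2$.

## IV. Throughput Guarantee of L-BP

**Proposition 2.** *L-BP is stable if the vector $\big((2H(s)-1)\lambda_s\big)_{s\in\mathcal S}$ is strictly inside $\Lambda^*$.*

We will use the following criterion, which is due to Malyshev and Menshikov [12] and is also used in [1].

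**Lemma 3** (Theorem 4 of [5]). *Suppose that there are an integer $U\ge1$ and an $\epsilon>0$ such that*

$$\limsup_{x\to\infty}\ \sup_{\|\mathcal X(0)\|=x}\ \frac1x\,\mathbf E\|\mathcal X(Ux)\|\le1-\epsilon .$$

*Then $\mathcal X$ is positive recurrent.*

### A. A Substitute for the Linear Relation

Fix a sample path and a horizon $T\ge1$. Sums over $t$ range over $0\le t<T$ unless indicated otherwise. Call a packet *fresh* if it is not in the network at time $0$, and let $q_{s,k}(t)$ be the number of fresh packets in $Q_{s,k}$ at time $t$. Define

$$\delta=1+\max_s\max_{0\le u\le v\le T}\Big|\sum_{t=u}^{v-1}\big(A_s(t)-\lambda_s\big)\Big|,\qquad \beta=\sqrt{\delta(T+\delta)}.$$

In this section, $C$ denotes constants that depend only on the network and on $\vec\lambda$.

Two packets *meet* in a queue if they are present in it at a common time in $[0,T)$. Let $\mu_{s,k}$ be the number of unordered pairs of fresh packets that meet in $Q_{s,k}$. We include the pair formed by a packet with itself, provided that it is present there at some time in $[0,T)$.

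The first lemma says that L-BP never brings separated packets together again.

**Lemma 4.** *Under L-BP, $\mu_{s,k+1}\le\mu_{s,k}$ for $1\le k<H(s)$.*

*Proof.* We show that fresh packets that meet in $Q_{s,k+1}$ have met earlier in $Q_{s,k}$. This is clear for a packet paired with itself. Let packet $i$ be ahead of packet $j$, and write $a_k(\cdot)$ for stamps at $Q_{s,k}$.

Packet $j$ crosses hop $(s,k)$ in slot $t=a_{k+1}(j)$. Packet $i$ crossed earlier and is still present when $j$ joins it, so $i$ is in $Q_{s,k+1}$ at time $t$. The hop has positive weight at that time, and hence

$$t-a_k(j)=D_{s,k}(t)>D_{s,k+1}(t)\ge t-a_{k+1}(i).$$

Thus $a_k(j)<a_{k+1}(i)<a_{k+1}(j)$, and both packets are in $Q_{s,k}$ at time $a_{k+1}(i)$. ∎

The second lemma is a double count that holds under any policy.

**Lemma 5.** *For every hop,*

$$\sum_t q_{s,k}(t)\le\lambda_s\sum_tD_{s,k}(t)+\frac{\mu_{s,k}}{\lambda_s}.$$

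*Proof.* We drop the subscripts. Write $t\sim j$ if the fresh packet $j$ is present at time $t\in[0,T)$, and let $\ell(j)$ be the number of such times. The inequality $2\le y+1/y$ gives

$$2\sum_tq(t)\le\sum_{t\sim j}\Big(\frac{\lambda\,\ell(j)}{q(t)}+\frac{q(t)}{\lambda\,\ell(j)}\Big)\le\lambda\sum_t\max_{j:\,t\sim j}\ell(j)+\frac1\lambda\sum_j\max_{t:\,t\sim j}q(t),$$

where an empty maximum is zero.

The first sum on the right is at most the number of ordered pairs $(t,t')$ of times at which a common packet is present. For each $t$, at most $D(t)$ such times satisfy $t'\le t$. Hence this sum is at most $2\sum_tD(t)$. The second sum is at most the number of ordered pairs of fresh packets that meet, which is at most $2\mu$. ∎

Together, these lemmas bound the backlog at a relay in terms of its own delay and the delay at the source.

**Lemma 6.** *Under L-BP, every flow satisfies*

$$\sum_tq_{s,1}(t)\le\lambda_s\sum_tD_{s,1}(t)+C\beta^2,\tag{2}$$

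$$\sum_tq_{s,k}(t)\le\lambda_s\sum_t\big(D_{s,k}(t)+D_{s,1}(t)\big)+C\beta^2\qquad(k\ge2).\tag{3}$$

*Proof.* The packets in the source queue at time $t$ arrived within the last $D_{s,1}(t)$ slots. So $q_{s,1}(t)\le\lambda_sD_{s,1}(t)+\delta$, which gives (2).

If two packets meet in the source queue, both are present just after the later one arrives. Therefore

$$\mu_{s,1}\le\sum_{t=0}^{T-2}A_s(t)\,q_{s,1}(t+1).$$

Write $q_{s,1}$ as a sum of indicator functions of intervals, one for each fresh packet. There are at most $\lambda_sT+\delta$ of them. On each interval, the number of arrivals exceeds $\lambda_s$ times the length by at most $\delta$. Hence

$$\mu_{s,1}\le\lambda_s\sum_tq_{s,1}(t)+\delta(\lambda_sT+\delta).$$

Now (3) follows from Lemma 4, Lemma 5 and (2). ∎

### B. Stability

*Proof of Proposition 2.* Let $H=\max_sH(s)$, $x=\|\mathcal X(0)\|$ and $V=\sum_tM(t)$. By hypothesis, there are $\theta<1$ and $\vec\phi\in Co(\mathcal M_{\mathcal P})$ such that $(2H(s)-1)\lambda_s\le\theta\phi_{s,k}$ for all hops. Subsets of feasible schedules are feasible, so $\sum_{s,k}\phi_{s,k}\omega^+_{s,k}(t)\le M(t)$.

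Sum the bounds of Lemma 6 along the route of flow $s$. This produces $2H(s)-1$ delay terms, and we bound each of them by the first inequality in (1). Summing over flows gives

$$\sum_t\sum_{s,k}q_{s,k}(t)\le\sum_t\sum_{s,k}(2H(s)-1)\lambda_s\,\omega^+_{s,k}(t)+C\beta^2\le\theta V+C\beta^2.\tag{4}$$

We next bound $V$. Suppose that a packet is present in one queue at $\ell$ of the times in $[0,T)$. The HOL delays at these times are at least $1,2,\dots,\ell$, so (1) gives $\ell^2\le2HV$. Thus every packet is in the network at no more than $\tau=H\sqrt{2HV}$ of the times in $[0,T)$.

The weight of a transmitting hop is at most the time that the transmitted packet has waited in that queue. For fresh packets, these waiting times add up to at most the left side of (4). There are at most $x$ other packets, and each contributes at most $x+\tau$. Hence

$$V\le\theta V+C\beta^2+x(x+\tau).$$

Since $\tau=H\sqrt{2HV}$, it follows that $V\le C(x+\beta)^2$ and $\tau\le C(x+\beta)$. Together with (1) and (4), this yields

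$$\sum_t\|\mathcal X(t)\|\le C(x+\beta)^2.\tag{5}$$

Every fresh packet present at time $T$ arrived within the last $\tau+1$ slots, and every HOL delay at time $T$ is at most $x+\tau+1$. Thus we also have

$$\|\mathcal X(T)\|\le C(x+\beta).\tag{6}$$

If $\beta\ge x$, then (6) gives $\|\mathcal X(T)\|\le C\beta$. If $\beta<x$, then (5) gives a time $t^*<T$ with $\|\mathcal X(t^*)\|\le Cx^2/T$. We then apply the pathwise bound (6) to the interval $[t^*,T]$, on which the value of $\beta$ is no larger. In both cases,

$$\|\mathcal X(T)\|\le C\big(x^2/T+\beta\big).\tag{7}$$

By the Strong Law of Large Numbers (SLLN), $\delta/T\to0$ almost surely. This sequence is uniformly integrable, because $\delta\le1+\sum_s\sum_t(A_s(t)+\lambda_s)$. So $\mathbf E\delta=o(T)$, and the Cauchy–Schwarz inequality gives $\mathbf E\beta=o(T)$.

Taking $T=Ux$ in (7), we get $\mathbf E\|\mathcal X(Ux)\|\le Cx/U+o(x)$, uniformly over initial states of norm $x$. Lemma 3 applies for any integer $U>C$. ∎

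## V. Tightness of the Guarantee

**Proposition 7.** *Let $H\ge2$ and $\epsilon>0$. There is a network with routes of at most $H$ hops, independent Poisson arrivals and load less than $1/(2H-1)+\epsilon$ that has the following property. Under L-BP with any tie-breaking rule, starting from the empty state, the backlog grows linearly in time with positive probability. In particular, $\mathcal X$ is transient.*

The network has a periodic sequence of inefficient schedules, and a separate family of efficient schedules that makes the load small. We first force the network to follow the inefficient sequence. We then show that L-BP would eventually make the same choices without being forced.

### A. Network Construction

Let $m$ be a large even integer, and set

$$L=m^3,\qquad c=m^5,\qquad R=m^6,\qquad K=(2H-1)cR,\qquad N=LK.$$

Every flow has its own links. Each hop is declared *open* at a periodic set of integers $n$. There are three kinds of flows.

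- **Bulk flows.** For each $0\le j<K$, there is an $H$-hop flow of rate $c/K$. Its *phase* at $n$ is $\varphi=(n-j)\bmod K$. Its $k$-th hop is open when $(H-k)c\le\varphi<(H-k+1)c$. Thus its hops open in reverse order.
- **Clock flows.** For each $0\le i<N$, there are three two-hop flows of rate $\sqrt m/N$, which we call copies. Their second hops are open when $n\equiv i\pmod N$. Their first hops are open when $n\equiv i+1$ or $n\equiv i+2\pmod N$.
- **Starter flows.** For each $0\le i<N$, there is a one-hop flow of rate $1/(mN)$. It is open when $n\equiv i\pmod N$.

Let $S_n$ be the set of hops open at $n$. Then $S_{n+N}=S_n$.

We partition the hops of the bulk and clock flows into *groups* of three types.

1. The last hops of the bulk flows with $j$ in one residue class modulo $R$.
2. For one value $k<H$, the $k$-th hops of the bulk flows with $j$ in one residue class modulo $2c$.
3. For one copy, one of the two hops, and one choice of $0\le g<2c$ and $0\le b<N/(2cm)$, the corresponding hops of the clock flows with $i=2c(mb+a)+g$, where $0\le a<m$.

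Two distinct hops interfere unless they lie in a common $S_n$ or in a common group.

There are $R$, $2c(H-1)$ and $6N/m$ groups of the three types, respectively. By serving the groups and the starter flows one at a time, we see that the load is at most

$$R\,\frac cK+2c(H-1)\frac cK+\frac{6N}m\cdot\frac{\sqrt m}N+\frac1m\ \le\ \frac1{2H-1}+\frac8{\sqrt m}.\tag{8}$$

**Lemma 8.** *Every feasible schedule is contained in a group or in some $S_n$.*

*Proof.* Modulo $K$, the open set of each hop is an arc of at most $c$ consecutive residues. The arcs of two members of one group start at circular distance at least $2c$, so no arc meets both. A feasible schedule that contains two members of a group is therefore contained in that group.

In any other feasible schedule, every two members are open at a common integer. Choose a member whose period, $K$ or $N$, is largest, and choose one maximal interval $I$ of its open set. By periodicity, every member $v$ has a maximal open interval $I_v$ that meets $I$. All these intervals lie within $3c\le K$ consecutive integers.

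For any two members $v$ and $w$, the interval $I_v$ meets $I_w+zK$ for some integer $z$, and so $z=0$. Pairwise intersecting intervals have a common point $n$. Hence the schedule lies in $S_n$. ∎

### B. The Forced System

Define

$$d_1=\dots=d_{N-1}=1,\qquad d_{n+N}=d_{n+1}+d_{n+2}\quad(n\ge0),\tag{9}$$

and let $t_n=d_1+\dots+d_{n-1}$. For $n\ge1$, *epoch* $n$ consists of the slots in $[t_n,t_{n+1})$.

The *forced system* contains only the bulk and clock flows, and it is empty at time $0$. In each slot of epoch $n$, exactly those hops of $S_n$ that have positive weight transmit. For a set $E$ of hops, let $\Omega(E,t)$ be the sum of $\omega^+(t)$ in the forced system over the bulk and clock hops in $E$.

**Lemma 9.** *If $m$ is large enough, the following hold with probability one. The backlog of the forced system grows linearly in time. Moreover, for all sufficiently large $n$ and all $t$ in epoch $n$,*

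$$\Omega(S_n,t)>\Omega(E,t)+t\tag{10}$$

*whenever $E$ is a group, or $E=S_{n'}$ with $n'\not\equiv n\pmod N$.*

The proof is in Appendix B. We give an informal outline here, which also explains the constant.

Let $p$ be the current duration of $K$ epochs. Each bulk flow keeps one batch of packets in each relay queue, and advances all its batches by one hop in every period $p$. A batch crosses each of the hops $2,\dots,H$ at a weight close to $p$. It crosses the first hop at a weight that falls from $p$ to $0$. At any moment, $c$ bulk flows are open at each hop index, so the bulk weight of $S_n$ is about $(H-\frac12)cp$.

While a flow is waiting, the local delays along its route are nearly equal and cancel. Only its last hop has positive weight, and this weight averages $p/2$. A group of $(2H-1)c$ last hops therefore also has weight about $(H-\frac12)cp$.

Thus the bulk flows alone produce a near tie. The clock flows add little load, but they favor the current $S_n$ by more than all the error terms.

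### C. Instability

*Proof of Proposition 7.* Fix $m$ so large that Lemma 9 holds and $8/\sqrt m<\epsilon$. The bound on the load is (8). By Lemma 9, there is a deterministic $n_0\ge2$ such that the event

$$\mathcal E=\{\text{(10) holds in all epochs }n\ge n_0\}$$

has positive probability. This event depends only on the bulk and clock arrivals in slots $t\ge0$. We use the starter flows to enforce the earlier epochs.

Let $\Gamma=|\mathcal P|\,t_{n_0}+1$ and $T_0=n_0\Gamma$. Shift time so that the actual network starts empty at time $-T_0$. Consider the event that the arrivals before slot $0$ are exactly the following.

- Starter $0$ receives $T_0-1$ packets in slot $-T_0$.
- For each $1\le n<n_0$, starter $n\bmod N$ receives $d_n$ packets in slot $-T_0+n\Gamma$. We call these packets batch $n$.

This event has positive probability and is independent of $\mathcal E$. Assume that both events occur.

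The starters interfere with one another. Hence, during slots $-T_0+1,\dots,-1$, L-BP serves exactly the packets that arrived in slot $-T_0$. We now show by induction on $t\ge0$ that, in epoch $n$, L-BP schedules exactly the hops of $S_n$ that have positive weight. As long as this holds, the bulk and clock flows evolve as in the forced system.

First let $n<n_0$. Batch $n$ contains the oldest packets in the network. The weight of its starter is at least $\Gamma$, and exceeds that of every other starter by at least $\Gamma$. The positive weights of all bulk and clock hops add up to at most $|\mathcal P|t<\Gamma$.

Every maximum-weight schedule therefore contains this starter. The hops compatible with it are precisely the other members of $S_n$, so the schedule consists of all hops of $S_n$ with positive weight. Batch $n$ is exhausted exactly at the end of epoch $n$.

Now let $n\ge n_0$. All packets with negative stamps have left, so every starter has weight at most $t$. Each $S_{n'}$ contains one starter, and no group contains any. By Lemma 8 and (10), every maximum-weight schedule lies in $S_n$. Again it consists of all hops of $S_n$ with positive weight. This completes the induction.

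By Lemma 9, the backlog grows linearly with positive probability. The empty state is therefore transient, and so is the irreducible chain. ∎

## VI. Conclusion

We have shown that back-pressure on local HOL delays has worst-case efficiency exactly $1/(2H-1)$ for fixed routes of at most $H$ hops, unit link capacities and general pairwise interference. The source accounts for one term of the denominator, and each relay accounts for two. Q-BP and D-BP are throughput-optimal in the same networks [1], [2], so the loss is caused by the choice of delay metric.

Our unstable networks are large, and their interference relations are designed for the purpose. The construction also gives no useful estimate of how soon the instability appears. The efficiency of L-BP under particular interference models, such as the node-exclusive model, remains open.

## Appendix A: Summary of Notations

| Symbol | Definition |
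|---|---|
| $\mathcal P$, $\Lambda^*$ | set of hops; optimal throughput region |
| $D_{s,k}(t)$ | time that the HOL packet has spent in $Q_{s,k}$ |
| $\omega_{s,k}(t)$, $M(t)$ | weight of a hop; weight of the chosen schedule |
| $q_{s,k}(t)$ | number of fresh packets in $Q_{s,k}$ |
| $\mu_{s,k}$ | number of pairs of fresh packets that meet in $Q_{s,k}$ |
| $K$, $N$ | periods of the bulk flows and the clock flows, in epochs |
| $c$ | number of consecutive epochs for which a bulk hop is open |
| $S_n$, $d_n$, $t_n$ | open hops, length and starting time of epoch $n$ |

## Appendix B: Proof of Lemma 9

Fix a sample path on which all arrival processes obey the SLLN. The number of arrivals of a flow in any subinterval of $[0,2t]$ then equals its rate times the length, up to an error $o(t)$.

Below, $t$ lies in epoch $n$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $H$. Each estimate is claimed for all sufficiently large $t$, where the threshold may depend on $m$ and on the sample path. This allows us to absorb the $o(t)$ errors.

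**Epoch lengths.** By induction on (9), the sequence $d_n$ is nondecreasing. Let $r>1$ solve $r^{N-1}=1+r$. The lags $N-1$ and $N-2$ in (9) are coprime, so the Perron–Frobenius theorem shows that $d_n/r^n$ has a positive limit. Consequently,

$$r-1=\Theta(1/N),\qquad r^N=2+O(1/N),\qquad t_n\sim d_n/(r-1).$$

Put $p=Kd_n$ and $B=(H-\frac12)cp$. Then

$$p=\Theta(t/L),\qquad B=\Theta(m^2t),\qquad cp/L=\Theta(t/m),\qquad cd_n=O(p/L).\tag{11}$$

Also, $d_{n'}=d_n(1+O(1/L))$ whenever $|n'-n|\le(H+2)K$.

**Motion of the bulk flows.** A *window* of a hop is a maximal run of slots in which it is open. A *round* of a bulk flow consists of consecutive windows of hops $H,H-1,\dots,1$, that is, of the phases $0\le\varphi<Hc$. The packets sent in one window form a *batch*.

We claim that every hop $k\ge2$ empties its queue in each of its windows, sending in consecutive slots from the opening. We argue by induction over the windows. When hop $k$ opens, its queue holds the batch sent by hop $k-1$ in the previous round. The next queue, if there is one, has just been emptied.

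All stamps in queue $k$ precede the present window, while any stamps in queue $k+1$ lie within it. So the weight stays positive until queue $k$ is empty. The batch fits in the window, because it was sent in an earlier window and window lengths are nondecreasing. This proves the claim.

Now let hop 1 open at time $\sigma=t_{n'}$. The second queue is empty, and for large $\sigma$ the source queue is not. The first packet sent receives stamp $\sigma$ in the second queue. Hop 1 therefore sends, in consecutive slots, the packets that arrived before $\sigma$, until they are exhausted or the window closes. It sends no others.

The number of arrivals since the previous opening is at most $cd_{n'-1}+o(\sigma)$, whereas the window has length at least $cd_{n'}$. The excess of the window length over the arrivals thus tends to infinity. Hence, from some round on, each batch consists exactly of the arrivals between two successive openings of hop 1. All batches in the network at time $t$ then have size

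$$cd_n\big(1+O(1/L)\big).\tag{12}$$

**Weights of the bulk flows.** We record five consequences.

(a) Every HOL delay, and hence every weight, is at most $p+O(p/L)$. Indeed, no packet stays in one queue for more than $K+c$ epochs.

(b) If $\varphi\ge Hc$, then the hops $k<H$ have nonpositive weight, and the last hop has weight at most $\varphi p/K+O(p/L)$. This is because the latest round refilled the queues $H,H-1,\dots,2$ in that order, and left at the source only packets that arrived at or after the opening of hop 1.

(c) For each $k\ge2$, all but $O(c/L)$ of the $c$ flows whose $k$-th hop is open are still sending their batch, by (12). Each sending hop has weight $p+O(p/L)$. Indeed, its HOL stamp lies in the previous round, while the next queue has HOL delay at most $cd_n$.

(d) Suppose that hop 1 opened at time $\sigma$, at the start of epoch $n-\psi$, where $0\le\psi<c$. Then its weight has positive part $(1-\psi/c)p+O(p/L)$. To see this, note from (12) that $(c-\psi)d_n+O(cd_n/L)$ packets of the batch remain at the source. They are the last arrivals before $\sigma$. If any remain, the weight is $\sigma$ minus the stamp of the oldest one, and otherwise it is nonpositive. Dividing their number by the rate $c/K$ gives the estimate.

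(e) All but $O(c/L)$ of the closed first hops have weight at most $O(p/L)$. Indeed, suppose that the second queue is nonempty. Its HOL stamp lies in the latest window of hop 1, and no stamp at the source precedes that window. So the weight is at most $cd_n$. The second queue can be empty only if hop 2 is open and has finished its batch, which by (c) happens for $O(c/L)$ flows.

Each $S_{n'}$ contains exactly $c$ bulk hops of each index $k$. By (a), (d) and (e), the positive weights of any $c$ first hops add up to at most $cp/2+O(cp/L)$. By (a) and (11), it follows that

$$\text{the bulk hops contribute at most }B+O(t/m)\text{ to every }\Omega(S_{n'},t).\tag{13}$$

By (c) and (d),

$$\text{the bulk hops contribute at least }B-O(t/m)\text{ to }\Omega(S_n,t).\tag{14}$$

**Weights of the groups.** A group of type 1 has $K/R=(2H-1)c$ members, whose phases are spaced $R$ apart. For $m\ge H$, at most one member has $\varphi<Hc$. By (a) and (b), the positive weights in the group add up to at most

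$$\sum_{a=1}^{K/R}\frac{aRp}{K}+O(p)+O(cp/L)=B+O(t/m).$$

In a group of type 2, at most $H$ members have $\varphi<Hc$. By (a) and (b), its positive weights add up to $O(p)$. A group of type 3 has $m$ members, each of weight at most $t$. By (11), for large $m$, every group $E$ therefore satisfies

$$\Omega(E,t)\le B+O(t/m).\tag{15}$$

**Motion of the clock flows.** Suppose that the second hop of a clock flow opens in epoch $n$. Its queue then holds at most $d_n$ packets. This follows by induction from (9), and from the empty initial state when $n<N$. Hence the hop empties its queue during that epoch. In particular, at every time $t$, the second queue has HOL delay at most

$$t-t_{n-N+1}=t/2+O(t/N).$$

By time $t$, the first hop has been open for only $O(d_n)=O(t/N)$ slots, since the epoch lengths roughly double every $N$ epochs. The arrival rate is $\sqrt m/N$. For large $m$, the source backlog therefore grows linearly, which proves the first assertion of the lemma. Moreover, the HOL stamp at the source is $O(t/\sqrt m)$.

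The first hop thus eventually has positive weight at all times, and transmits in every slot in which it is open. By (9), the second hop then finds exactly $d_n$ packets when it opens in epoch $n$. Its queue is nonempty at every time in that epoch.

**Weights of the clock flows.** Consider one copy of the clock flow with $i\equiv n+v\pmod N$, where $0\le v<N$. Write the HOL delay of its second queue as $(1-y_v)t$. The packets in that queue entered in epochs $n+v-N+1$ and $n+v-N+2$. The queue is empty only if $v=N-1$ and $t=t_n$. In all cases,

$$y_v=r^{v-N}+O(1/N).$$

The second hop has weight $(1-y_v)t$, and the first hop has weight $y_vt-O(t/\sqrt m)$. With subscripts read modulo $N$, one copy therefore contributes

$$\big(1-y_v+y_{v-1}+y_{v-2}\big)t+O(t/\sqrt m)$$

to $\Omega(S_{n+v},t)$. Up to errors of $O(1/N)$, the coefficient of $t$ is as follows.

- For $v=0$, it is $1-\frac12+1+1=\frac52$.
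- For $v=1$, it is $1-\frac12+\frac12+1=2$.
- For $2\le v<N$, it is $1+y_v\le2$.

There are three copies. Combining these values with (13) and (14) gives

$$\Omega(S_n,t)\ge B+\tfrac{15}2t-O(t/\sqrt m),$$

$$\Omega(S_{n'},t)\le B+6t+O(t/\sqrt m)\qquad(n'\not\equiv n\bmod N).$$

Together with (15), these bounds prove (10) for all large $m$. ∎
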